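# Is Uniform Latency the Worst Case? The Role of Link-Dependent Delays in Undirected Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state variance of single-integrator consensus on undirected networks with nonnegative gains, when each link has its own constant delay. The variance is known in closed form if all delays equal $\tau$. We prove that this value is the exact maximum over all link delays in $[0,\tau]$, on every connected graph and for all such gains that stabilize the uniformly delayed network. This holds even though shortening one delay can increase the variance. We also bound the variance by a convex function of the gains whenever the delay-weighted Laplacian has norm below $\pi/2$, a threshold that cannot be raised.

## I. Introduction

When agents share a communication channel, every additional link slows down the others. Ballotta, Jovanović, and Schenato [1] showed that this effect can make a sparse controller perform better than a centralized one. In their model, an architecture with parameter $n$ delivers all measurements with the same delay $\tau_n$.

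A real channel may guarantee only a deadline $\tau_n$, with different links meeting it by different margins. The network then no longer splits into scalar modes, and the variance formula on which [1] rests does not apply.

**Related work on performance** mostly assumes a single delay. The scalar variance was computed in [2] and applied to networks in [1], [3], [4]. The authors of [4] remark that nonuniform delays may not admit an analytical treatment. For a given system with several delays, the variance can be computed numerically [5].

**Related work on stability** goes further. Bliman and Ferrari-Trecate [6] proved that a network which is stable with uniform delay $\tau$ is stable for all constant symmetric delays in $[0,\tau]$; see also [7]. For scalar equations with distributed delay, sharp stability conditions involve only the mean delay [8], [9].

**Addressed Problem.** We ask whether uniform latency is also the worst case for *variance*. Stability can be tested along one vector at a time, which reduces it to a scalar question. Variance also depends on the energy that unequal delays transfer between modes.

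**Original Contribution.** For single integrators with nonnegative gains and constant symmetric delays, we answer this question affirmatively on all connected graphs, up to the stability boundary. To our knowledge, this is the first exact worst-case variance for consensus with link-dependent delays on general graphs. The proof combines quadratic identities through frequency-dependent weights, in the spirit of [10], with a different weight for each mode.

**Preview of Key Results.** Theorem 1 shows that, if all delays are at most $\tau$ and the uniformly delayed network is stable, then

$$\sigma^2\le\sigma^2_{\rm uniform}-\frac1{60\,\tau}\sum_e k_er_e(\tau-\tau_e)^2,$$

where $k_e$, $r_e$, and $\tau_e$ are the gain, effective resistance, and delay of link $e$. Theorem 2 gives a convex bound that allows arbitrarily slow links, provided that their gains are small enough.

**Paper Outline.** Section II describes the model, Section III determines the worst-case variance, and Section IV addresses control design. Section V concludes. All proofs are in the Appendix.

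## II. Problem Setup

Consider $N$ agents on an undirected graph, and let $b_e\in\mathbb R^N$ be the incidence vector of link $e$.

**Assumption 1 (Communication model).** Link $e$ has a gain $k_e\ge0$ and a constant delay $\tau_e\ge0$. Both endpoints act on their mismatch as measured $\tau_e$ time units earlier. The links with positive gain form a connected graph.

With standard Brownian noise $\bar w$, the dynamics are

$$d\bar x(t)=-\sum_e k_eb_eb_e^\top\,\bar x(t-\tau_e)\,dt+d\bar w(t).$$

Let $x$ be the projection of $\bar x$ onto $\mathbb 1^\perp$, and let $\sigma^2=\lim_{t\to\infty}\mathbb E\|x(t)\|^2$. From now on, all agent-space matrices act on $\mathbb 1^\perp$. Define

$$(Bx)_e=\sqrt{k_e}\,b_e^\top x,\qquad D=\operatorname{diag}(\tau_e),\qquad K=B^\top B,\qquad M=B^\top DB .$$

The Laplacian $K$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$, and $r_e=b_e^\top K^{-1}b_e$. The *delay-weighted Laplacian* $M$ has weights $k_e\tau_e$.

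Let $\Delta(s)=sI+B^\top\mathrm e^{-sD}B$ and $Y=\Delta^{-1}$, and let $\phi(t)$ be the impulse response of $Y$. Note that $Y=Y^\top$ and $\phi=\phi^\top$. If $\det\Delta$ has no zeros with $\operatorname{Re}s\ge0$, then $\phi$ decays exponentially and

$$\sigma^2=\int_0^\infty\|\phi(t)\|_F^2\,dt=\frac1\pi\int_0^\infty\|Y(\mathrm i\omega)\|_F^2\,d\omega .$$

If $\tau_e\equiv\tau$, the variance is finite exactly when $\tau\lambda_N<\pi/2$, and then [1]–[4]

$$\sigma^2_{\rm uniform}=\sum_{j=2}^N\sigma_I^2(\lambda_j),\qquad\sigma_I^2(\lambda)=\frac{1+\sin\lambda\tau}{2\lambda\cos\lambda\tau}.\tag{II.1}$$

**Problem 1.** Given an architecture and a deadline $\tau$, choose nonnegative gains that minimize $\sup\{\sigma^2:0\le\tau_e\le\tau\text{ for all }e\}$.

## III. Worst-Case Variance

**Stability Analysis.** We first record the network form of the condition in [8]. Its proof uses a half-plane argument familiar from congestion control [11].

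**Proposition 1 (Stability).** Under Assumption 1, the network error is mean-square stable if $\|M\|<\pi/2$.

*Proof.* See Appendix A. ∎

Delays in $[0,\tau]$ give $M\preceq\tau K$, so this includes the condition $\tau\lambda_N<\pi/2$ of [6].

**Performance Evaluation.** The following is our main result.

**Theorem 1 (Uniform latency is the worst case).** Let Assumption 1 hold, with $\tau>0$, $\tau\lambda_N<\pi/2$, and $\tau_e\le\tau$ for all $e$. Then

$$\sigma^2\le\sum_{j=2}^N\sigma_I^2(\lambda_j)-\frac1{60\,\tau}\sum_ek_er_e(\tau-\tau_e)^2 .$$

In particular, the maximum variance is (II.1). It is attained only when every link with positive gain has delay $\tau$.

*Proof.* See Appendix B. ∎

The proof writes $\sigma^2_{\rm uniform}-\sigma^2$ exactly as a transient term plus a frequency integral. The integrand is nonnegative up to frequency $2\pi/\tau$, which includes the resonance near $\pi/(2\tau)$. The transient term outweighs whatever is lost at higher frequencies.

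Theorem 1 is not a consequence of monotonicity in the individual delays, which fails.

**Proposition 2 (A faster link can hurt).** There is a triangle with positive gains, $\lambda_N<\pi/2$, and $\tau_2=\tau_3=1$, on which some decrease of $\tau_1$ within $[0,1]$ strictly increases $\sigma^2$.

*Proof.* See Appendix C. ∎

## IV. Control Design

**Unknown Delays.** Theorem 1 removes the inner maximization from Problem 1.

**Corollary 1 (Minimax design).** Problem 1 is equivalent to the convex problem of minimizing (II.1) over nonnegative gains with $\lambda_2>0$ and $\tau\lambda_N<\pi/2$.

*Proof.* For these gains the supremum is (II.1). For all other nonnegative gains, uniform delay gives infinite variance. Convexity of (II.1) in the gains is shown in [1], [4]. ∎

**Remark 1 (The centralized-distributed trade-off).** Apply Corollary 1 with $\tau=\tau_n$ for each $n$. For nonnegative gains, comparing architectures under uniform delay is then the same as comparing their worst cases under a deadline. The near-optimal ring gains of [1] are positive, so the trade-off formula derived there is their exact worst-case cost.

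**Known Delays.** If the $\tau_e$ are known, fast links can be given larger gains than the slowest link would allow. Define

$$J=\operatorname{tr}\Big[K^{-1}\big(\tfrac\pi2I-M\big)^{-1}\Big].$$

**Theorem 2 (Convex bound).** Under Assumption 1, if $\|M\|<\pi/2$, then $\sigma^2\le\frac52J$. For fixed delays, $J$ is convex in the gains on this domain.

*Proof.* See Appendix D. ∎

**Remark 2 (Accuracy).** Under uniform delay, the ratio between the $j$th terms of $\sigma^2$ and $J$ is $\alpha\cot\alpha$, with $\alpha=\pi/4-\lambda_j\tau/2$. Hence $\frac\pi4J\le\sigma^2\le J$ in that case, and $\sigma^2/J\to1$ at the stability boundary. The threshold $\pi/2$ is therefore optimal, and the best constant in Theorem 2 lies in $[1,5/2]$.

## V. Conclusion and Future Research

For undirected single-integrator networks with nonnegative gains, the uniform-delay variance is the exact worst case over all constant link delays that meet a deadline. Signed gains, time-varying delays, and double integrators are not covered by our proofs. We also leave open whether Theorem 2 can be sharpened to $\sigma^2\le\frac12\operatorname{tr}[K^{-1}(\sec M+\tan M)]$, which is an equality under uniform delay.

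## Appendix

Throughout, $\Lambda=\pi/2$.

### A. Proof of Proposition 1

Let $g(y)=\mathrm e^{-\mathrm iy}+\mathrm iy/\Lambda$ and $h(y)=\operatorname{Re}[(1-\mathrm i\Lambda)g(y)]=y+\cos y-\Lambda\sin y$. We claim that

$$|g(y)|^2\le(1+2y)\,h(y),\qquad y\ge0.\tag{A.1}$$

With $t=y-\Lambda$,

$$|g|^2=\frac{t^2}{\Lambda^2}+\frac{2y}\Lambda(1-\cos t),\qquad h=t-\sin t+\Lambda(1-\cos t).$$

Let $y\le\Lambda$. The function $h-(1-\sin y)$ vanishes at $0$ and $\Lambda$. Its derivative is $\cos y$ times the decreasing function $\frac{1-\sin y}{\cos y}-(\Lambda-1)$, so it is nonnegative in between. Thus $h\ge1-\cos t\ge t^2/\Lambda^2$, which gives (A.1).

Let $y\ge\Lambda$. Then $1-\cos t\le h/\Lambda$, so the second term of $|g|^2$ is at most $yh$. The same holds for the first term. Indeed, $t^2/\Lambda^2\le2(1-\cos t)\le2h/\Lambda$ for $t\le\pi$, and $h\ge t/2$ for $t\ge\pi$. This proves (A.1).

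Now set $\Gamma=\Lambda I-M\succ0$. Then

$$\Delta(\mathrm i\omega)=\frac{\mathrm i\omega}\Lambda\Gamma+B^\top g(\omega D)B.\tag{A.2}$$

For $\omega>0$, the Hermitian part of $(1-\mathrm i\Lambda)\Delta(\mathrm i\omega)$ is $\omega\Gamma+B^\top h(\omega D)B\succ0$. Also $\Delta(0)=K\succ0$. Hence $\det\Delta$ has no imaginary zeros, and the same is true with $D$ replaced by $\epsilon D$, $\epsilon\in[0,1]$. Zeros in the right half-plane satisfy $|s|\le\lambda_N$, so their number does not depend on $\epsilon$. There are none for $\epsilon=0$. ∎

### B. Proof of Theorem 1

Replacing $(k_e,\tau_e)$ by $(\tau k_e,\tau_e/\tau)$ divides the variance by $\tau$ and preserves $k_er_e$. We may thus take $\tau=1$, so that $\lambda_N<\Lambda$.

Let $v_j$ be orthonormal eigenvectors of $K$. Entries of $Y$ and $\phi$ refer to this basis. The vectors $o_j=Bv_j/\sqrt{\lambda_j}$ are orthonormal eigenvectors of $L=BB^\top$, with eigenvalues $\lambda_j$, and they span its range. For $\omega>0$, write

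$$s=\mathrm i\omega,\qquad S=\frac{\sin\omega}\omega,\qquad V=1-\cos\omega,\qquad T=I-D,\qquad\langle A\rangle_j=o_j^\top Ao_j .$$

**Step 1: Weights.** For $\lambda\in(0,\Lambda)$ and $b\in[0,1]$, let $\nu(\lambda)=\sin\lambda+\cos\lambda-1>0$ and

$$\gamma_\lambda=\frac1{\nu(\lambda)},\qquad m_\lambda(b)=\lambda\gamma_\lambda(\sin\lambda b+\cos\lambda b),\qquad\theta_\lambda(\omega)=\int_0^1m_\lambda(1-t)\frac{\sin\omega t}\omega\,dt .$$

A subscript $j$ means $\lambda=\lambda_j$. We have $m''=-\lambda^2m$, $m(0)=\lambda\gamma$, $m'(0)=\lambda^2\gamma$, and $m(1)=\lambda+\lambda\gamma$. Two integrations by parts give

$$(\omega^2-\lambda^2)\,\theta_\lambda=\lambda+\lambda\gamma_\lambda V-\lambda^2\gamma_\lambda S.\tag{B.1}$$

The limit $\omega\to0$ and a direct integration give, respectively,

$$\gamma_\lambda-\frac1\lambda=\int_0^1t\,m_\lambda(1-t)\,dt,\qquad\int_0^1m_\lambda=\frac{1+\sin\lambda}{\cos\lambda}=2\lambda\sigma_I^2(\lambda).\tag{B.2}$$

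Since $\nu$ is concave with $\nu(0)=0$ and $\nu'(0)=1$, we have $\nu\le\lambda$ and $\nu'/\nu\le1/\lambda$. In particular, $m_\lambda(b)\ge\lambda\gamma_\lambda\ge1$.

Moreover, *$m_\lambda(b)$ is nondecreasing in $\lambda$*. To see this, compute

$$\partial_\lambda\log m_\lambda(b)=\frac1\lambda-\frac{\nu'}\nu-b\tan\Big(\lambda b-\frac\pi4\Big).$$

This is nonnegative if $\lambda b\le\pi/4$. Otherwise,

$$b\tan\Big(\lambda b-\frac\pi4\Big)\le\tan\Big(\lambda-\frac\pi4\Big)=\frac{-\nu'}{\nu+1}\le\frac{-\nu'}{\nu},$$

with the same conclusion. It follows that $\lambda\gamma_\lambda$ and $\gamma_\lambda-1/\lambda$ are nondecreasing too.

**Step 2: An Exact Formula for the Gap.** Let $z=Yv_j$, $u_j=Bz$, and $H(s)=(1-\mathrm e^{-s})/s$. Multiply $z^*\Delta z=\overline{Y_{jj}}$ by $\bar H$ and take real parts:

$$\operatorname{Re}(HY_{jj})=\sum_l(\lambda_lS-V)|Y_{lj}|^2+u_j^*W(T)u_j,\tag{B.3}$$

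where

$$W(a)=\frac{\sin\omega a+\sin\omega(1-a)-\sin\omega}{\omega}=\frac4\omega\sin\frac{\omega a}2\,\sin\frac{\omega(1-a)}2\,\sin\frac\omega2 .$$

The vector $\mathrm e^{-sD}u_j$ has squared norm $\sum_l\lambda_l|Y_{lj}|^2$. Since $\Delta z=v_j$, its component along $o_l$ is $(\delta_{lj}-sY_{lj})/\sqrt{\lambda_l}$. Let $q_j\ge0$ be the squared norm of its projection onto $\ker L$. Pythagoras' theorem gives

$$\frac{2\operatorname{Re}(sY_{jj})-1}{\lambda_j}=\sum_l\Big(\frac{\omega^2}{\lambda_l}-\lambda_l\Big)|Y_{lj}|^2+q_j.\tag{B.4}$$

Add $\gamma_j$ times (B.3) to $\theta_j$ times (B.4). By (B.1), the coefficient of $|Y_{lj}|^2$ is

$$1+(\lambda_j-\lambda_l)\Big[\theta_j\Big(1+\frac{\omega^2}{\lambda_l\lambda_j}\Big)-\gamma_jS\Big].$$

Summing over $j$ and using $Y_{lj}=Y_{jl}$, we obtain

$$\sum_j\Big[\gamma_j\operatorname{Re}(HY_{jj})+\frac{\theta_j}{\lambda_j}\big(2\operatorname{Re}(sY_{jj})-1\big)\Big]=\|Y\|_F^2+\sum_jR_j,\tag{B.5}$$

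where

$$R_j=\gamma_j\,u_j^*W(T)u_j+\theta_jq_j+\sum_{l:\,\lambda_l<\lambda_j}(\lambda_j-\lambda_l)\,C_{lj}|Y_{lj}|^2,$$

$$C_{lj}=(\theta_j-\theta_l)\Big(1+\frac{\omega^2}{\lambda_l\lambda_j}\Big)-(\gamma_j-\gamma_l)S .$$

All terms in (B.5) are bounded and $O(\omega^{-2})$. Apply $\frac1\pi\int_0^\infty d\omega$ to the three terms on the left.

- $\operatorname{Re}(HY_{jj})$ gives $0$, the value at time zero of the convolution of two causal $L^2$ functions.
- $\theta_j$ is the cosine transform of $t\mapsto\int_0^{(1-t)_+}m_j$. By Fourier inversion, it gives $\frac12\int_0^1m_j$.
- $2\theta_j\operatorname{Re}(sY_{jj})=2(\omega\theta_j)(-\operatorname{Im}Y_{jj})$ gives $\int_0^1m_j(1-t)\phi_{jj}(t)\,dt$, by Parseval's identity for sine transforms.

Together with (B.2), this yields

$$\sigma^2_{\rm uniform}-\sigma^2=\sum_j\Big(G_j+\frac1\pi\int_0^\infty R_j\,d\omega\Big),\qquad G_j=\frac1{\lambda_j}\int_0^1m_j(1-t)\big(1-\phi_{jj}(t)\big)dt.\tag{B.6}$$

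**Step 3: Signs of the Coefficients.** Let $\lambda_l<\lambda_j$.

*Case $\omega\le\pi$.* By its definition, $\theta_\lambda$ is nonnegative and nondecreasing in $\lambda$. By (B.2),

$$C_{lj}=\frac{\omega^2(\theta_j-\theta_l)}{\lambda_l\lambda_j}+\int_0^1\big[m_j(1-t)-m_l(1-t)\big]\frac{\sin\omega t-t\sin\omega}\omega\,dt+S\Big(\frac1{\lambda_l}-\frac1{\lambda_j}\Big).$$

Every term is nonnegative, because the sine is concave on $[0,\pi]$.

For $\omega>\pi$ we use (B.1). The quotients of $\lambda$, $\lambda\gamma_\lambda$, and $\lambda^2\gamma_\lambda$ by $\omega^2-\lambda^2$ are positive and nondecreasing in $\lambda$. The first has slope at least $\omega^{-2}$.

*Case $\omega>\pi$, $S\le0$.* Here $\theta_j\ge0$ and $\theta_j-\theta_l\ge(\lambda_j-\lambda_l)/\omega^2$. Also $\gamma_j-\gamma_l\ge\lambda_j^{-1}-\lambda_l^{-1}$. Hence $C_{lj}\ge(1-|S|)(\lambda_l^{-1}-\lambda_j^{-1})\ge0$.

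These two cases cover $\omega\le2\pi$, where also $W\ge0$ on $[0,1]$. Therefore

$$R_j\ge0\qquad\text{for }\omega\le2\pi.\tag{B.7}$$

*Case $\omega>2\pi$, $S>0$.* Both $\theta_j$ and $\theta_j-\theta_l$ are at least $-\lambda_j^2\gamma_jS/(\omega^2-\lambda_j^2)$. Dropping the term $\gamma_lS$, we get

$$C_{lj}\ge-\gamma_jS\,\frac{\omega^2(\lambda_l+\lambda_j)}{\lambda_l(\omega^2-\lambda_j^2)}.$$

Since $S\le1/\omega$ and $\omega^2/(\omega^2-\lambda_j^2)\le2$, for all $\omega\ge2\pi$ we have

$$\theta_j\ge-\frac{2\gamma_j\Lambda^2}{\omega^3},\qquad(\lambda_j-\lambda_l)\,C_{lj}\ge-\frac{2\gamma_j}\omega\,\frac{\Lambda^2-\lambda_l^2}{\lambda_l}.\tag{B.8}$$

**Step 4: High Frequencies.** For $\omega\ge2\pi$, define

$$y=\frac1{s+\lambda_j\mathrm e^{-s}},\qquad\zeta=(sI+\mathrm e^{-sD}L)^{-1}(\mathrm e^{-sD}-\mathrm e^{-s}I)\,o_j .$$

Then $|y|\le1/(\omega-\Lambda)$ and $\|\zeta\|^2\le\omega^2\langle T^2\rangle_j/(\omega-\Lambda)^2$. The vector $u_j$ is the unique solution of $(sI+L\mathrm e^{-sD})u_j=\sqrt{\lambda_j}\,o_j$. Substitution shows that

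$$u_j=\sqrt{\lambda_j}\,y\,(o_j-L\zeta),\qquad\mathrm e^{-sD}u_j=\sqrt{\lambda_j}\,y\,(\mathrm e^{-s}o_j+s\zeta).$$

Thus $|Y_{lj}|^2=\lambda_l\lambda_j|y|^2|o_l^\top\zeta|^2$ for $l\ne j$. Also $q_j=\lambda_j|y|^2\omega^2\|\zeta_0\|^2$, where $\zeta_0$ is the projection of $\zeta$ onto $\ker L$. By (B.8), the last two terms of $R_j$ sum to at least

$$-\frac{\lambda_j\gamma_j|y|^2}\omega\cdot2\big(\Lambda^2\|\zeta\|^2-\|L\zeta\|^2\big).$$

For the first term, put $x=\omega a$. Then $-\omega W(a)\le2|\sin\frac x2|-\sin x$. The right side never exceeds $3\sqrt3/2<2.6$. For $x\le2\pi$, it equals $2\sin\frac x2\,(1-\cos\frac x2)\le x^3/8$. Hence

$$\omega W(a)\ge-p(\omega a),\qquad p(x)=\min\{x^3/8,\ 2.6\}.$$

Using $\|f_1-f_2\|^2\le\frac32\|f_1\|^2+3\|f_2\|^2$, the first term of $R_j$ is at least

$$-\frac{\lambda_j\gamma_j|y|^2}\omega\Big(\tfrac32\langle p(\omega T)\rangle_j+7.8\,\|L\zeta\|^2\Big).$$

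Add the two bounds and use $\|L\zeta\|\le\Lambda\|\zeta\|$:

$$R_j\ge-\lambda_j\gamma_j\Big\langle\frac{3\,p(\omega T)}{2\omega(\omega-\Lambda)^2}+\frac{7.8\,\Lambda^2\omega\,T^2}{(\omega-\Lambda)^4}\Big\rangle_j .$$

We apply $\frac1\pi\int_{2\pi}^\infty d\omega$ to the two fractions, for each diagonal entry $a\in(0,1]$ of $T$. Substitute $\omega=\Lambda(1+\xi)$. The second fraction gives

$$\frac{7.8\,a^2}\pi\int_3^\infty\frac{1+\xi}{\xi^4}\,d\xi=\frac{7.8\,a^2}\pi\cdot\frac{11}{162}\le0.169\,a^2 .$$

The first fraction gives

$$F(a)=\frac3{2\pi\Lambda^2}\int_3^\infty\frac{p\big(\Lambda a(1+\xi)\big)}{(1+\xi)\,\xi^2}\,d\xi .$$

If $a\le1/\Lambda$, put $\rho=1/(\Lambda a)\ge1$. Use $p\le x^3/8$ for $\xi\le3\rho$ and $p\le2.6$ beyond. Since $(\ln\rho)/\rho\le1/\mathrm e$,

$$F(a)\le\frac{3a^2}{16\pi\rho}\Big(3\rho+2\ln\rho-\frac83\Big)+\frac{7.8\,a^2}{36\pi}\le a^2\Big(0.292-\frac a4\Big).$$

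If $a\ge1/\Lambda$, then $p\le2.6$ gives $F(a)\le7.8/(36\pi\Lambda^2)<0.028$. The function $a^2(0.292-a/4)$ is concave on $[1/\Lambda,1]$ and exceeds $0.04$ at both endpoints, so the same bound holds. With (B.7), we conclude that

$$\frac1\pi\int_0^\infty R_j\,d\omega\ge-\lambda_j\gamma_j\big\langle0.461\,T^2-0.25\,T^3\big\rangle_j.\tag{B.9}$$

**Step 5: The Transient Term.** With $A=B^\top\mathrm e^{-sD}B$, we have $Y=s^{-1}I-s^{-2}A+s^{-2}AYA$. Let $\Pi(t)$ be the diagonal projection onto the links with $\tau_e\le t$. In the time domain,

$$I-\phi(t)=B^\top\big[(tI-D)_+-Q(t)\big]B,\qquad Q=\Pi*(B\phi B^\top)*\Pi .$$

For any real vector $o$, the Cauchy–Schwarz inequality gives

$$\int_0^r\|\Pi(t')o\|\,\|\Pi(r-t')o\|\,dt'\le o^\top(rI-D)_+\,o .$$

Therefore

$$|o^\top Q(t)o|\le\Lambda\int_0^t\|\phi(r)\|\;o^\top\big((t-r)I-D\big)_+o\;dr .$$

Suppose that $t\le1$ and $\|\phi(r)\|\le c(1+r^4)$ on $[0,t]$. With $X=(tI-D)_+$, it follows that

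$$\pm Q(t)\preceq c\Lambda\Big(\frac{X^2}2+\frac{X^6}{30}\Big).\tag{B.10}$$

For $c=1.05$, the right side is at most $0.88X^2$. Using $t\le(3+t^4)/4$ and $t^2\le(1+t^4)/2$, we obtain

$$0\preceq I-\phi(t)\preceq\Lambda(t+0.88t^2)I\preceq(2+t^4)I .$$

Hence $\|\phi(t)\|\le1+t^4$. Since $\phi$ is continuous and $\phi(0)=I$, a continuity argument gives this bound on all of $[0,1]$.

Now (B.10) holds with $c=1$, so $1-\phi_{jj}(t)\ge\lambda_j\langle f(X)\rangle_j$, where

$$f(\alpha)=\alpha-\Lambda\Big(\frac{\alpha^2}2+\frac{\alpha^6}{30}\Big)\ge0\quad\text{on }[0,1].$$

Since $m_j\ge\lambda_j\gamma_j$, integrating over $t$ gives

$$G_j\ge\lambda_j\gamma_j\Big\langle\frac{T^2}2-\Lambda\Big(\frac{T^3}6+\frac{T^7}{210}\Big)\Big\rangle_j\ge\lambda_j\gamma_j\big\langle0.5\,T^2-0.27\,T^3\big\rangle_j.\tag{B.11}$$

**Step 6: Conclusion.** Insert (B.9) and (B.11) into (B.6). Since $T^3\preceq T^2$ and $\lambda_j\gamma_j\ge1$,

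$$\sigma^2_{\rm uniform}-\sigma^2\ge0.019\sum_j\langle T^2\rangle_j=0.019\operatorname{tr}\big(T^2BK^{-1}B^\top\big)\ge\frac1{60}\sum_ek_er_e(1-\tau_e)^2.\qquad∎$$

### C. Proof of Proposition 2

Choose orthonormal coordinates on $\mathbb 1^\perp\cong\mathbb R^2$ in which $b_1b_1^\top=2E$, with $E=\operatorname{diag}(0,1)$. The three matrices $b_eb_e^\top$ span the symmetric matrices and sum to $3I$. For small $\epsilon>0$, positive gains close to $\Lambda/3$ therefore give

$$K=\Lambda I-\epsilon Z,\qquad Z=\begin{bmatrix}1&3\\3&10\end{bmatrix}\succ0 .$$

Fix $c>0$ and let $\tau_1=1-3c\epsilon/(2\Lambda^2)$. As $\epsilon\to0$, locally uniformly in $\xi$,

$$\epsilon^{-1}(1-\mathrm i\Lambda)\,\Delta\big(\mathrm i(\Lambda+\epsilon\xi)\big)\to\mathrm i(1+\Lambda^2)\xi I+A,\qquad A=(1-\mathrm i\Lambda)(\mathrm iZ+cE).$$

The limit is invertible, because $A$ has Hermitian part $\Lambda Z+cE\succ0$.

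On bounded frequency intervals, $\Delta(\mathrm i\omega)=(\mathrm i\omega+\Lambda\mathrm e^{-\mathrm i\omega})I+O(\epsilon)$. For $\omega\ge0$, the scalar factor vanishes only at $\omega=\Lambda$, and this zero is simple. Together with $\|Y\|\le1/(\omega-\Lambda)$ for $\omega>\Lambda$, this gives $\|Y(\mathrm i\omega)\|=O\big(1/(\epsilon+|\omega-\Lambda|)\big)$.

By dominated convergence, $\epsilon\sigma^2\to2\operatorname{tr}P$, where $AP+PA^*=I$. Solving this $2\times2$ equation,

$$2\operatorname{tr}P=(11\Lambda+c)\Big[\Lambda^2+\Lambda c+\frac{9(1+\Lambda^2)^2c^2}{(11\Lambda+c)^2+(9-\Lambda c)^2+36}\Big]^{-1}.$$

This is less than $0.62$ at $c=100$ and tends to $2/\pi>0.63$ as $c\to\infty$. A larger $c$ means a shorter delay, so the claim follows by fixing a large $c$ and then a small $\epsilon$. ∎

### D. Proof of Theorem 2

We use $g$, $h$, and $\Gamma$ from Appendix A. Fix a real $v\ne0$, and let $\eta(s)=v^\top Y(s)v$ and $z=Y(\mathrm i\omega)v$. By (A.2),

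$$\operatorname{Re}[(1+\mathrm i\Lambda)\eta(\mathrm i\omega)]=\omega z^*\Gamma z+z^*B^\top h(\omega D)Bz.\tag{D.1}$$

Let $f=(K+4\omega I)^{-1}v$. Apply the Cauchy–Schwarz inequality to $f^\top v=f^\top\Delta z$, using (A.1) and (A.2):

$$(f^\top v)^2\le f^\top\Big(\frac{4\omega}\Lambda\Gamma+K+2\omega M\Big)f\cdot\Big(\frac\omega{4\Lambda}z^*\Gamma z+z^*B^\top h(\omega D)Bz\Big).$$

Since $4/\Lambda\ge2$, the first factor is at most $f^\top(K+4\omega I)f=f^\top v$. The second factor is therefore at least $f^\top v$, and (D.1) gives

$$\Big(1-\frac1{2\pi}\Big)\omega\,z^*\Gamma z\le\operatorname{Re}[(1+\mathrm i\Lambda)\eta(\mathrm i\omega)]-v^\top(K+4\omega I)^{-1}v.\tag{D.2}$$

By Cauchy's theorem in the first quadrant, as $\epsilon\to0$,

$$\int_\epsilon^\infty\eta(\mathrm i\omega)\frac{d\omega}\omega=\int_\epsilon^\infty\eta(r)\frac{dr}r-\mathrm i\Lambda\eta(0)+o(1).$$

Let $R=(K+rI)^{-1}$. Diagonalizing $K$ shows that

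$$\int_0^\infty v^\top\big[R-(K+4rI)^{-1}\big]v\,\frac{dr}r=\eta(0)\ln4 .$$

Integrating (D.2) against $d\omega/\omega$ thus yields

$$\Big(\pi-\frac12\Big)\int_0^\infty v^\top\phi\Gamma\phi\,v\,dt\le(\Lambda^2+\ln4)\,\eta(0)+\int_0^\infty v^\top\big[Y(r)-R\big]v\,\frac{dr}r.\tag{D.3}$$

For real $r>0$, write $\Delta(r)=R^{-1}-U$, where $U=B^\top(I-\mathrm e^{-rD})B$. Then $0\preceq U\preceq rM\preceq\Lambda rI$.

The maximum of $1-\mathrm e^{-y}-\frac{2y}{5\Lambda}$ is $1-\frac4{5\pi}\big(1+\ln\frac{5\pi}4\big)<\frac25$. Hence $U\preceq\frac25(K+rM/\Lambda)\preceq\frac25R^{-1}$, and so

$$Y(r)-R\preceq\tfrac53RUR\preceq\tfrac53\Lambda rR^2 .$$

The last integral in (D.3) is therefore at most $\frac53\Lambda\eta(0)$. Since $\eta(0)=v^\top K^{-1}v$ and $(\Lambda^2+\ln4+\frac53\Lambda)/(\pi-\frac12)<\frac52$,

$$\int_0^\infty\phi\Gamma\phi\,dt\preceq\tfrac52K^{-1}.$$

In an eigenbasis of $\Gamma$, with eigenvalues $\beta_j$, symmetry of $\phi$ gives

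$$\|\phi\|_F^2\le\sum_{l,j}\frac12\Big(\frac{\beta_l}{\beta_j}+\frac{\beta_j}{\beta_l}\Big)\phi_{lj}^2=\operatorname{tr}(\Gamma^{-1}\phi\Gamma\phi).$$

Integrating over $t$ proves $\sigma^2\le\frac52J$.

Finally, $K$ and $\Gamma$ are affine in the gains, and $J=\operatorname{vec}(I)^\top(K^{-1}\otimes\Gamma^{-1})\operatorname{vec}(I)$. The map $(K,\Gamma)\mapsto K^{-1}\otimes\Gamma^{-1}$ is jointly convex on positive definite pairs [12]. Indeed, its second derivative along a line is congruent to $2(X_1^2\otimes I+X_1\otimes X_2+I\otimes X_2^2)\succeq0$, for some symmetric $X_1$ and $X_2$. Hence $J$ is convex. ∎
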